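# AN OUTER QUADRATIC APPROXIMATION METHOD WITH CUBE-ROOT ITERATION COMPLEXITY FOR SMOOTH STRONGLY CONVEX SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split feasibility problems with $m$ input and output sets in real Hilbert spaces. The sets are sublevel sets of strongly convex functions with Lipschitz gradients and condition numbers at most $\kappa$. By merging their outer ball approximations into one ellipsoid, we reduce the largest constraint violation to $\varepsilon$ in $O\big(((\kappa m)^{1/3}+\kappa)\log(\Delta/\varepsilon)\big)$ iterations, where $\Delta$ measures the initial error. No constraint qualification is needed, and the rate does not depend on the linear operators. An iteration solves $m+1$ linear equations with a common operator and one quadratic program in $2m$ variables. For ellipsoids the bound is $O(m^{1/3}\log(m/\varepsilon))$, whereas the classical interior-point iteration bound has the factor $m^{1/2}$. We also prove a matching lower bound on the number of rounds of weighted least-squares solves used by deterministic methods, for large $m$, $\kappa=O(\sqrt m)$, and up to order $m$ rounds.

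**Keywords.** Balls approximation; Convex quadratic constraints; Iteration complexity; Sequential quadratic programming; Split feasibility problem.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 90C55, 90C60.

## 1. Introduction

The split feasibility problem of Censor and Elfving [5] asks for a point $x^*\in C$ with $Tx^*\in Q$, where $C$ and $Q$ are closed and convex sets and $T$ is a bounded linear operator. Reich et al. [18] allowed several output sets, and Taddele et al. [19] allowed several input sets as well. In this form, one is given real Hilbert spaces $H,H_1,\dots,H_M$ and bounded linear operators $T_j:H\to H_j$, and seeks

$$x^*\in\Omega:=\Big(\bigcap_{i=1}^N C_i\Big)\cap\Big(\bigcap_{j=1}^M T_j^{-1}(Q_j)\Big),\tag{1.1}$$

where $N,M\ge1$, $C_i=\{c_i\le0\}\subseteq H$, and $Q_j=\{q_j\le0\}\subseteq H_j$ for convex functions $c_i$ and $q_j$. We put $m:=N+M$ and denote the functions $c_i$ and $q_j\circ T_j$ by $f_1,\dots,f_m$. The *residual* of $x$ is

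$$F(x):=\max_{1\le k\le m}f_k(x).$$

Byrne's CQ-algorithm [3] requires projections onto the given sets. Yang [22] replaced these sets by outer half-spaces. When $q$ is $\varpi$-strongly convex, Yu et al. [23] replaced $Q=\{q\le0\}$ by the outer ball

$$Q_n^*=\Big\{y:\ q(Tx_n)+\langle\eta_n,y-Tx_n\rangle+\frac{\varpi}{2}\|y-Tx_n\|^2\le0\Big\},\qquad \eta_n\in\partial q(Tx_n),\tag{1.2}$$

and treated $C$ in the same way. Taddele et al. [19] used such balls in a strongly convergent method for (1.1), without a rate of convergence. Linear rates for CQ-type methods are known under regularity assumptions, with constants that depend on the problem; see, e.g., [21].

Rates that are independent of the operators become possible if an iteration may solve linear equations. When all $f_k$ are convex quadratic functions, as in both examples of [19], interior-point methods need

$$O\big(m^{1/2}\log(1/\varepsilon)\big)\tag{1.3}$$

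iterations, where the logarithm also contains $m$ and the initial data; see Jarre [11], Mehrotra and Sun [14], and Nesterov and Nemirovskii [17]. To our knowledge, the exponent $1/2$ has not been improved for general convex quadratic constraints at high accuracy.

The exponent $1/3$ is known at low accuracy. It appeared in the work of Christiano et al. [6] on maximum flows. For $\ell_\infty$-regression, Ene and Vladu [8] need $O(m^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log m)$ least-squares solves. Related bounds, all polynomial in $1/\varepsilon$, appear in [4, 10] and, for maxima of Euclidean norms, in [13]. Vladu [20] obtained the exponent $1/3$ at high accuracy for certain problems involving M-matrices.

These results lead us to ask how fast outer quadratic approximations can solve (1.1), uniformly over all operators. We prove the following for consistent problems.

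1. Suppose that $c_i$ and $q_j$ are strongly convex and have Lipschitz gradients, with known moduli and condition numbers at most $\kappa$. Then our method reaches $F(x_n)\le\varepsilon$ within
$$\big\lceil\max\{12(\kappa m)^{1/3},\,24\kappa\}\,\ln(4\Delta/\varepsilon)\big\rceil$$
iterations, where $\Delta$ is an initial error (Theorem 3.1). For convex quadratic constraints whose sum is strongly convex, one may take $\kappa=1$, so that $m^{1/3}$ replaces $m^{1/2}$ in (1.3).
2. With one more logarithmic factor, the method minimizes an objective of the same class over $\Omega$. In particular, it yields points that converge strongly to the minimum-norm solution (Theorem 3.2).
3. The first bound is optimal up to an absolute constant among deterministic methods that work in rounds of least-squares solves with one scalar weight per set. This holds for $N=1$, $M\ge640$, $8\kappa^2\le M$, and $(\kappa M)^{1/3}\ln(1/\varepsilon)\le2M$, however many right-hand sides a round contains (Corollary 4.1).

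Like a Newton step, one of our iterations forms a single weighted sum of the curvature operators of the constraints. Unlike a Newton step, it solves for $m+1$ right-hand sides and then solves a quadratic program with $2m$ variables and linear constraints. Thus we reduce the number of successive rounds of linear algebra in $H$. We do not reduce the number of individual solves, and we make no claim about bit complexity. All subproblems are solved exactly.

The averaging steps of the method follow Nesterov's estimate sequences [16], and the merging of quadratic minorants is related to [7]. Elastic quadratic programs, null steps, and logarithmic potentials are classical; see [9], [12], and [17], respectively. Moving balls methods [1] also use ball models, but keep quadratic constraints in their subproblems. Paying for an unusable step by the growth of a potential is the idea of width reduction [6, 8]. The new ingredient is a rule that ties the margins of the linearized constraints to the accumulated multipliers, which makes this trade-off work at every accuracy.

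Section 2 contains two auxiliary facts. Section 3 presents the method and its analysis. Section 4 gives worst-case examples and the lower bound.

## 2. Preliminaries

All Hilbert spaces are real. We write $I$ for the identity, $P_\Omega$ for the metric projection onto $\Omega$, and $a_+:=\max\{a,0\}$.

**Definition 2.1.** A bounded linear operator $A:H\to H$ is called:

(1) *positive* if it is self-adjoint and $\langle Ax,x\rangle\ge0$ for all $x\in H$;

(2) *strongly positive* if $A-cI$ is positive for some $c>0$.

**Lemma 2.1.** ([2]) *Let $\varphi:H\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Then, for all $x,y\in H$,*

$$\frac\mu2\|x-y\|^2\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac L2\|x-y\|^2.$$

We call $L/\mu$ the condition number of $\varphi$. The next lemma describes the subproblem of our method.

**Lemma 2.2.** *Let $\Psi(z)=\psi+\langle B(z-v),z-v\rangle$ with $B$ strongly positive. Let $\ell_1,\dots,\ell_m$ be continuous affine functions with gradients $g_1,\dots,g_m$, and suppose that they are all nonpositive at some point. Let $w_k,\rho_k>0$. Then the problem*

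$$\min_{z\in H,\ \sigma\in\mathbb R^m}\Big\{\Psi(z)-\sum_{k=1}^m w_k\sigma_k:\ \ \ell_k(z)+\sigma_k\le0,\ \ 0\le\sigma_k\le\rho_k,\ \ 1\le k\le m\Big\}\tag{2.1}$$

*has a solution $(z,\sigma)$ and multipliers $\alpha_k\ge0$ such that:*

(1) *$z$ minimizes $\Psi+\sum_k\alpha_k\ell_k$ over $H$;*

(2) *$\alpha_k\ell_k(z)=-\alpha_k\sigma_k$ for every $k$;*

(3) *$\sigma_k=\rho_k$ if $\alpha_k<w_k$, and $\sigma_k=0$ if $\alpha_k>w_k$.*

*Proof.* Equip $H$ with the inner product $\langle B\cdot,\cdot\rangle$, and let $E$ be the span of $B^{-1}g_1,\dots,B^{-1}g_m$. A component of $z-v$ orthogonal to $E$ increases $\Psi$ and changes no constraint. We may therefore restrict $z$ to $v+E$.

This gives a feasible convex quadratic program in at most $2m$ variables. Its sublevel sets are compact, so it has a solution. Its constraints are affine, so there are Karush–Kuhn–Tucker multipliers $\alpha_k\ge0$ for the constraints $\ell_k(z)+\sigma_k\le0$. Assertion (2) is complementary slackness. Moreover, $(z,\sigma)$ minimizes

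$$\Psi(z)+\sum_k\alpha_k\ell_k(z)+\sum_k(\alpha_k-w_k)\sigma_k$$

over $(v+E)\times\prod_k[0,\rho_k]$. This gives (3). It also gives (1), because the minimizer $v-\frac12B^{-1}\sum_k\alpha_kg_k$ over $H$ belongs to $v+E$. □

## 3. Main Result

We consider a system $\Omega=\{x\in H:f_k(x)\le0,\ 1\le k\le m\}$ under the following assumptions.

**(SA1)** $\Omega\ne\emptyset$.

**(SA2)** Each $f_k:H\to\mathbb R$ is differentiable. A number $\kappa\ge1$ and positive operators $A_k$ are known such that, with $|x|_k^2:=\langle A_kx,x\rangle$,

$$|x-y|_k^2\le f_k(x)-f_k(y)-\langle\nabla f_k(y),x-y\rangle\le\kappa|x-y|_k^2,\qquad x,y\in H.\tag{3.1}$$

**(SA3)** The operator $A_1+\dots+A_m$ is strongly positive.

Assumptions (SA2) and (SA3) hold in two important cases.

- In problem (1.1), let $c_i$ be $\lambda_i$-strongly convex and $q_j$ be $\varpi_j$-strongly convex, with Lipschitz gradients and condition numbers at most $\kappa$. By Lemma 2.1, we may take $A_k=\frac{\lambda_i}2I$ for $f_k=c_i$ and $A_k=\frac{\varpi_j}2T_j^*T_j$ for $f_k=q_j\circ T_j$. Since $N\ge1$, (SA3) holds for arbitrary bounded operators $T_j$.
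- Let the $f_k$ be continuous convex quadratic functions whose sum is strongly convex. We may take $\kappa=1$ and let $|x|_k^2$ be the quadratic part of $f_k$. Affine functions are allowed.

Define the minorants

$$\phi_k(x;y):=f_k(y)+\langle\nabla f_k(y),x-y\rangle+|x-y|_k^2\le f_k(x).\tag{3.2}$$

In the first case, the set $\{\phi_k(\cdot\,;y)\le0\}$ is an outer ball of the form (1.2), or the inverse image of one under $T_j$. The method keeps a weighted sum $\Psi_n$ of shifted minorants, so that $\{\Psi_n\le0\}$ is an ellipsoid containing $\Omega$. It also keeps a point $x_n$ and a level $t_n>F(x_n)$.

---

**Algorithm 1**

**Step 0.** Choose $x_0\in H$ and $\Delta>0$ such that

$$F(x_0)\le\Delta\qquad\text{and}\qquad \min_{x\in H}\frac1m\sum_{k=1}^m\phi_k(x;x_0)\ge-\Delta.\tag{3.3}$$

Set $n:=0$ and

$$\theta:=\min\Big\{\frac1{2(\kappa m)^{1/3}},\frac1{4\kappa}\Big\},\qquad t_0:=2\Delta,\qquad w_{k,0}:=\frac1\Delta,\qquad \Psi_0:=\sum_{k=1}^m w_{k,0}\Big(\phi_k(\cdot\,;x_0)-\frac{t_0}2\Big).$$

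**Step 1.** Let $v_n$ minimize $\Psi_n$, and put $y_n:=(1-\theta)x_n+\theta v_n$. For each $k$, define

$$\ell_{k,n}(z):=f_k(y_n)+\langle\nabla f_k(y_n),z-y_n\rangle-\frac{t_n}2,$$

$$s_{k,n}:=t_n-f_k(x_n),\qquad \delta_{k,n}:=(1-w_{k,n}s_{k,n})_+,\qquad \rho_{k,n}:=\frac{1+\delta_{k,n}/\theta}{w_{k,n}}.$$

**Step 2.** Solve (2.1) with the data $\Psi_n$, $\ell_{k,n}$, $w_{k,n}$, $\rho_{k,n}$, obtaining $z_n$, $\sigma_{k,n}$, $\alpha_{k,n}$ as in Lemma 2.2. Set

$$w_{k,n+1}:=w_{k,n}+\alpha_{k,n},\qquad \Psi_{n+1}:=\Psi_n+\sum_{k=1}^m\alpha_{k,n}\Big(\phi_k(\cdot\,;y_n)-\frac{t_n}2\Big).$$

**Step 3.** Compute $G_n:=\sum_kw_{k,n}|z_n-v_n|_k^2$. If $\kappa\theta^2G_n\le1/8$, make the *serious step*

$$x_{n+1}:=(1-\theta)x_n+\theta z_n,\qquad t_{n+1}:=(1-\theta/2)\,t_n.$$

Otherwise, make the *null step* $x_{n+1}:=x_n$, $t_{n+1}:=t_n$. Increase $n$ by one and go to Step 1.

---

**Remark 3.1.** A number $\Delta$ satisfying (3.3) exists by (SA3). The quadratic part of $\Psi_n$ is $\langle B_nx,x\rangle$, where

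$$B_n:=\sum_{k=1}^m w_{k,n}A_k.$$

One equation with $B_n$ gives $v_n$, and $m$ further equations give the vectors $B_n^{-1}\nabla f_k(y_n)$. Step 2 is then a quadratic program in at most $2m$ variables, whatever the dimension of $H$.

For dense quadratic constraints in $\mathbb R^d$ with $m\le d$, the work outside this program is $O(md^2+d^3)$ arithmetic operations. This is the usual cost of assembling and solving one Newton system. No operator norm is used.

### 3.1. Convergence Analysis

We assume (SA1)–(SA3) throughout. We call $s_{k,n}$ the *slack* and $\delta_{k,n}$ the *deficit* of the $k$-th constraint. We show that the total deficit stays small, and then that null steps cannot be too frequent.

**Lemma 3.1.** *Algorithm 1 is well defined. For every $x^*\in\Omega$ and $n\ge0$,*

$$\Psi_n(x^*)\le-\frac{t_n}2\sum_{k=1}^m w_{k,n}.\tag{3.4}$$

*Proof.* The weights never decrease, so $B_n$ is strongly positive. By (3.1), $\ell_{k,n}(x^*)\le f_k(x^*)-t_n/2<0$. Hence Lemma 2.2 applies at every iteration.

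Since $\phi_k(x^*;y)\le0$ for all $y$, inequality (3.4) holds for $n=0$. If it holds for $n$, then

$$\Psi_{n+1}(x^*)\le-\frac{t_n}2\sum_k(w_{k,n}+\alpha_{k,n})\le-\frac{t_{n+1}}2\sum_kw_{k,n+1}.\qquad\square$$

**Lemma 3.2.** *For every $n\ge0$,*

$$\sum_{k=1}^m\delta_{k,n}\le\frac18.\tag{3.5}$$

*Consequently, all slacks are positive, that is, $F(x_n)<t_n$.*

*Proof.* Since $w_{k,n}s_{k,n}\ge1-\delta_{k,n}$, the last assertion follows from (3.5). By (3.3), $w_{k,0}s_{k,0}\ge1$, so all initial deficits vanish.

Suppose that (3.5) holds for $n$. A null step leaves the positive slacks unchanged and does not decrease any weight. Hence it increases no deficit.

Consider a serious step, and put

$$h_k:=\kappa\theta^2w_{k,n}|z_n-v_n|_k^2.$$

Then $\sum_kh_k\le1/8$. The affine function $\ell_{k,n}+t_n/2$ is the linearization of $f_k$ at $y_n$, and $x_{n+1}-y_n=\theta(z_n-v_n)$. The two inequalities in (3.1) and the constraints of (2.1) give

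$$\begin{aligned}
f_k(x_{n+1})&\le(1-\theta)\Big(\ell_{k,n}(x_n)+\frac{t_n}2\Big)+\theta\Big(\ell_{k,n}(z_n)+\frac{t_n}2\Big)+\frac{h_k}{w_{k,n}}\\
&\le(1-\theta)f_k(x_n)+\theta\Big(\frac{t_n}2-\sigma_{k,n}\Big)+\frac{h_k}{w_{k,n}}.
\end{aligned}$$

Subtracting this from $t_{n+1}=(1-\theta)t_n+\theta t_n/2$ and multiplying by $w_{k,n}$, we obtain

$$w_{k,n}s_{k,n+1}\ge(1-\theta)(1-\delta_{k,n})+\theta w_{k,n}\sigma_{k,n}-h_k.\tag{3.6}$$

*Case 1: $\alpha_{k,n}<w_{k,n}$.* By Lemma 2.2(3), $\sigma_{k,n}=\rho_{k,n}$, so $\theta w_{k,n}\sigma_{k,n}=\theta+\delta_{k,n}$. Thus (3.6) yields

$$w_{k,n}s_{k,n+1}\ge1+\theta\delta_{k,n}-h_k\ge1-h_k>0.$$

Since $w_{k,n+1}\ge w_{k,n}$, we have $\delta_{k,n+1}\le h_k$.

*Case 2: $\alpha_{k,n}\ge w_{k,n}$.* We have $\sigma_{k,n}\ge0$, $\theta\le1/4$, $\delta_{k,n}\le1/8$, and $h_k\le1/8$. Thus (3.6) yields

$$w_{k,n}s_{k,n+1}\ge\frac34\cdot\frac78-\frac18>\frac12.$$

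Since $w_{k,n+1}\ge2w_{k,n}$, we have $\delta_{k,n+1}=0$.

In both cases $\delta_{k,n+1}\le h_k$. Summing over $k$ completes the induction. □

Define the potential

$$\Phi_n:=\min_H\Psi_n+\sum_{k=1}^m\log_2(\Delta w_{k,n}).$$

**Lemma 3.3.** *We have $\Phi_0\ge-2m$. Moreover, for every $n\ge0$:*

(1) $\Phi_{n+1}\ge\Phi_n+G_n-\dfrac1{8\theta}$;

(2) $\Phi_n\le m\log_2(t_0/t_n)$.

*Proof.* The bound on $\Phi_0$ follows from (3.3) and $t_0/2=\Delta$.

**(1)** By (3.2), $\Psi_{n+1}\ge\Psi_n+\sum_k\alpha_{k,n}\ell_{k,n}$ on $H$. Also, $\Psi_n(z_n)=\min\Psi_n+G_n$. Parts (1) and (2) of Lemma 2.2 therefore give

$$\min\Psi_{n+1}\ge\Psi_n(z_n)+\sum_k\alpha_{k,n}\ell_{k,n}(z_n)=\min\Psi_n+G_n-\sum_k\alpha_{k,n}\sigma_{k,n}.\tag{3.7}$$

Put $r_k:=\alpha_{k,n}/w_{k,n}$. We claim that

$$\alpha_{k,n}\sigma_{k,n}\le\log_2(1+r_k)+\frac{\delta_{k,n}}\theta.\tag{3.8}$$

If $r_k>1$, the left-hand side vanishes by Lemma 2.2(3). If $r_k\le1$, then

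$$\alpha_{k,n}\sigma_{k,n}\le\alpha_{k,n}\rho_{k,n}=r_k\Big(1+\frac{\delta_{k,n}}\theta\Big)\le r_k+\frac{\delta_{k,n}}\theta,$$

and $r\le\log_2(1+r)$ on $[0,1]$. This proves (3.8). Since $1+r_k=w_{k,n+1}/w_{k,n}$, assertion (1) follows from (3.5), (3.7), and (3.8).

**(2)** Put $u_k:=t_nw_{k,n}/2$, so that $\Delta w_{k,n}=u_kt_0/t_n$. By (3.4) and the inequality $\log_2u\le u$,

$$\Phi_n\le\sum_k(\log_2u_k-u_k)+m\log_2\frac{t_0}{t_n}\le m\log_2\frac{t_0}{t_n}.\qquad\square$$

**Theorem 3.1.** *Assume (SA1)–(SA3), and let $\{x_n\}$ be generated by Algorithm 1. Then*

$$F(x_n)\le4\Delta\,e^{-\theta n/6},\qquad n\ge0.$$

*In particular, $F(x_n)\le\varepsilon$ whenever*

$$n\ge\max\{12(\kappa m)^{1/3},\,24\kappa\}\,\ln\frac{4\Delta}\varepsilon.\tag{3.9}$$

*Proof.* Let $S$ be the number of serious steps among the first $n$ iterations. Then $t_n=t_0(1-\theta/2)^S$. Since $-\log_2(1-\theta/2)\le\theta$ for $0\le\theta\le1$, Lemma 3.3 gives

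$$\sum_{i=0}^{n-1}G_i\le\Phi_n-\Phi_0+\frac n{8\theta}\le m\theta S+2m+\frac n{8\theta}.$$

Each of the $n-S$ null steps has $G_i>1/(8\kappa\theta^2)$. Using $8\kappa m\theta^3\le1$ and $\kappa\theta\le1/4$, we obtain

$$n-S\le8\kappa m\theta^3S+16\kappa m\theta^2+\kappa\theta n\le S+\frac2\theta+\frac n4.$$

Hence $S\ge3n/8-1/\theta$. By Lemma 3.2,

$$F(x_n)<t_n\le2\Delta e^{-\theta S/2}\le2e^{1/2}\Delta\,e^{-3\theta n/16}\le4\Delta\,e^{-\theta n/6}.\qquad\square$$

For ellipsoids, a suitable starting point removes all dependence on the data.

**Corollary 3.1.** *Let $m\ge8$, and let $L_1,\dots,L_m$ be bounded linear operators from $H$ into Hilbert spaces, with $\sum_kL_k^*L_k$ strongly positive. Suppose that the system $\|L_kx-b_k\|\le1$, $1\le k\le m$, is consistent. Apply Algorithm 1 to $f_k(x)=\|L_kx-b_k\|^2-1$ with $\kappa=1$ and $\Delta=m$, starting at the minimizer $x_0$ of $\sum_kf_k$. Then*

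$$\max_k\|L_kx_n-b_k\|^2\le1+\varepsilon\qquad\text{whenever}\qquad n\ge12\,m^{1/3}\ln\frac{4m}\varepsilon.$$

*Proof.* Here $\phi_k(\cdot\,;y)=f_k\ge-1$. Consistency gives $\sum_kf_k(x_0)\le0$, so $F(x_0)\le m-1$. Thus (3.3) holds. Finally, $12m^{1/3}\ge24$, and Theorem 3.1 applies. □

The next result covers convex quadratically constrained quadratic programs that satisfy (SA1) and (SA3). It also recovers the minimum-norm solution sought in [19].

**Theorem 3.2.** *Assume (SA1)–(SA3), and let $f_0$ satisfy (SA2) with the same $\kappa$. Suppose that $f^*:=\min_\Omega f_0$ lies in a known interval $[a,b]$. Let $\Delta$ satisfy (3.3) for each system $(f_0-\tau,f_1,\dots,f_m)$ with $\tau\in[a,b]$. For $0<\varepsilon<b-a$, at most $1+\lceil\log_2((b-a)/\varepsilon)\rceil$ runs of Algorithm 1 produce a point $x_\varepsilon$ with*

$$F(x_\varepsilon)\le\varepsilon\qquad\text{and}\qquad f_0(x_\varepsilon)\le f^*+2\varepsilon.$$

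*The length of each run is given by (3.9), with $m+1$ in place of $m$. If $f_0(x)=\|x-u\|^2$, then $x_\varepsilon$ converges strongly to $P_\Omega u$ as $\varepsilon\to0$.*

*Proof.* By (3.2) and (SA3), the closed convex set $\Omega$ is bounded. Hence $f^*$ is attained.

For $\tau\in[a,b]$, run the algorithm on the augmented system. Call the run *successful* if all its subproblems are feasible and its last point has residual at most $\varepsilon$ for that system. By Theorem 3.1, the run is successful whenever $\tau\ge f^*$. In particular, it is successful for $\tau=b$.

Bisect $[a,b]$, replacing the upper endpoint after a success and the lower endpoint after a failure. We reach an interval $[a',b']$ with $b'-a'\le\varepsilon$, $a'\le f^*$, and a successful run at $b'$. The last point $x_\varepsilon$ of this run satisfies $F(x_\varepsilon)\le\varepsilon$ and $f_0(x_\varepsilon)\le b'+\varepsilon\le f^*+2\varepsilon$.

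Now let $f_0(x)=\|x-u\|^2$. Then

$$\limsup_{\varepsilon\to0}\|x_\varepsilon-u\|\le\|P_\Omega u-u\|.\tag{3.10}$$

Since $F$ is weakly lower semi-continuous, every weak cluster point of $x_\varepsilon$ as $\varepsilon\to0$ belongs to $\Omega$. By (3.10), it equals $P_\Omega u$. Weak convergence and (3.10) together imply strong convergence. □

**Remark 3.2.** If $F(\bar x)\le-\eta$ for some $\bar x$ and a known $\eta>0$, apply Theorem 3.1 to the functions $f_k+\eta$ with $\varepsilon=\eta$. This gives a point that belongs to $\Omega$ exactly.

## 4. Worst-Case Examples

We now show that the product $(\kappa m)^{1/3}\ln(1/\varepsilon)$ cannot be improved in the range described in the Introduction.

Let $\mathcal P(M,\kappa)$ be the class of consistent problems (1.1) with the following properties:

- $H=H_1=\dots=H_M=\ell^2$, $N=1$, and $c_1(x)=\|x\|^2-1$;
- each $q_j$ is $2$-strongly convex and has a $2\kappa$-Lipschitz gradient;
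- $|q_j(0)|\le3$ and $\|\nabla q_j(0)\|\le4$.

The last condition is a normalization. It ensures that (3.3) holds with $x_0=0$ and $\Delta=7$.

**Definition 4.1.** In one *round*, a method chooses weights $w_0>0$ and $w_1,\dots,w_M\ge0$, together with finitely many tuples $(g,z_1,\dots,z_M)\in H\times H_1\times\dots\times H_M$. For each tuple it receives

$$x=\Big(w_0I+\sum_{j=1}^Mw_jT_j^*T_j\Big)^{-1}\Big(g+\sum_{j=1}^MT_j^*z_j\Big),\tag{4.1}$$

as well as $T_jx$, $q_j(z_j)$, and $\nabla q_j(z_j)$ for all $j$.

A *deterministic $n$-round method* performs $n$ rounds and returns a point $\hat x\in H$. All its choices are arbitrary functions of the answers from earlier rounds.

The weights $(1,0,\dots,0)$ give products with $T_j$ and $T_j^*$. Thus an iteration of a CQ-type method, including the method of [19], takes a bounded number of rounds. Finite-rank corrections of the operator in (4.1) are available through the Woodbury formula. Hence the same is true of a Newton step for the logarithmic barrier when the sets are balls.

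An iteration of Algorithm 1 takes three rounds. The first gives $v_n$, the second gives the function values and gradients, and the third gives the vectors $B_n^{-1}\nabla f_k(y_n)$ and their images. All other images under the $T_j$ follow by linearity.

**Example 4.1.** Let $M\ge640$, $\kappa\ge1$, and $1\le n\le M/4$. Put

$$\gamma:=\Big(\frac{10}{\kappa M}\Big)^{1/3}\le\frac14,\qquad \pi_l:=(1-\gamma)^l.$$

Then

$$\sum_{i=0}^{l-1}\gamma\pi_i+\pi_l=1.\tag{4.2}$$

The example has the following parameters:

- orthonormal vectors $e_0,\dots,e_n\in\ell^2$;
- orthonormal vectors $p_0,\dots,p_{n-1}\in\ell^2$;
- distinct indices $j_0,\dots,j_{n-1}\in\{1,\dots,M-1\}$;
- numbers $\beta_0,\dots,\beta_{n-1}\in[0,1/2]$.

Let $J_l:=\{1,\dots,M-1\}\setminus\{j_i:i<l\}$. Then $|J_l|\ge M/2$ for $l\le n$. Define linear functionals $u_l(x):=\sqrt{n+1}\,\langle x,e_l\rangle$ and, for $l<n$,

$$a_l:=(1-\beta_l)u_l+\beta_lu_{l+1},\qquad b_l:=u_l+\frac{u_l-u_{l+1}}\gamma.$$

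For $j=j_l$, let

$$T_jx:=\sum_{i=0}^{l-1}\sqrt{\gamma\pi_i}\,a_i(x)\,p_i+\sqrt{\pi_l/\kappa}\;b_l(x)\,p_l,\qquad q_j(y):=\|y\|^2+(\kappa-1)\langle y,p_l\rangle^2-1.$$

For $j\in J_n$, let

$$T_jx:=\sum_{i=0}^{n-1}\sqrt{\gamma\pi_i}\,a_i(x)\,p_i,\qquad q_j(y):=\|y\|^2-1.$$

Finally, let $T_Mx:=u_0(x)p$ and $q_M(y):=\|y-2p\|^2-1$, where $p$ is a fixed unit vector.

At the unit vector $x^*:=(n+1)^{-1/2}\sum_le_l$, all the functionals $u_l,a_l,b_l$ equal $1$. By (4.2), $x^*\in\Omega$. Hence the problem belongs to $\mathcal P(M,\kappa)$. When $\kappa=1$, all its sets are unit balls that do not depend on the parameters.

We first show that an accurate solution must have a component along the last vector $e_n$.

**Lemma 4.1.** *In Example 4.1, every $x$ orthogonal to $e_n$ satisfies $F(x)\ge e^{-4\gamma n}$.*

*Proof.* Put $\varepsilon:=F(x)_+$, $\omega_l:=1-u_l(x)$, and $\Lambda:=(1-2\gamma)^{-1}$. We prove by induction that

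$$\omega_l\le\varepsilon\Lambda^l,\qquad 0\le l\le n.\tag{4.3}$$

The $M$-th output constraint gives $(1+\omega_0)^2\le1+\varepsilon$, so $\omega_0\le\varepsilon$.

Suppose that (4.3) holds up to some $l<n$. The constraint with index $j_l$ gives

$$\sum_{i<l}\gamma\pi_i\,a_i(x)^2+\pi_l\,b_l(x)^2\le1+\varepsilon.$$

Using $t^2\ge1+2(t-1)$ and (4.2), we obtain

$$\pi_l\Big(\frac{\omega_{l+1}-\omega_l}\gamma-\omega_l\Big)\le\frac\varepsilon2+\sum_{i<l}\gamma\pi_i\big((1-\beta_i)\omega_i+\beta_i\omega_{i+1}\big)\le\frac\varepsilon2+\varepsilon\sum_{i<l}\gamma\pi_i\Lambda^{i+1}.$$

Since $(1-\gamma)\Lambda-1=\gamma\Lambda$, we have $\gamma\pi_i\Lambda^{i+1}=\pi_{i+1}\Lambda^{i+1}-\pi_i\Lambda^i$. The last sum therefore equals $\pi_l\Lambda^l-1$, and the right-hand side is at most $\varepsilon\pi_l\Lambda^l$. Consequently,

$$\omega_{l+1}\le(1+\gamma)\omega_l+\gamma\varepsilon\Lambda^l\le(1+2\gamma)\varepsilon\Lambda^l\le\varepsilon\Lambda^{l+1}.$$

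This proves (4.3). Since $\omega_n=1$ and $\ln\Lambda\le2\gamma/(1-2\gamma)\le4\gamma$, we conclude that $\varepsilon\ge e^{-4\gamma n}$. □

**Theorem 4.1.** *Let $M\ge640$, $\kappa\ge1$, and $1\le n\le M/4$. For every deterministic $n$-round method, there is a problem in $\mathcal P(M,\kappa)$ on which its output satisfies*

$$F(\hat x)\ge\exp\Big(-\frac{9n}{(\kappa M)^{1/3}}\Big).$$

*Proof.* We choose the parameters of Example 4.1 while the method runs, following the resisting-oracle technique of [15]. The rounds are numbered $l=0,\dots,n-1$.

*Choice of the parameters.* After the method has announced the weights and tuples of round $l$, we make four choices.

(a) The unit vector $e_l$ is orthogonal to $e_0,\dots,e_{l-1}$ and to all vectors $g$ announced so far.

(b) The unit vector $p_l$ is orthogonal to $p_0,\dots,p_{l-1}$ and to all vectors $z_j$ announced so far.

(c) The index $j_l$ has the smallest weight in $J_l$.

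(d) With $W:=\sum_{j\in J_{l+1}}w_j$, the number $\beta_l\in[0,1/2]$ satisfies

$$\beta_l(1-\beta_l)\,W=\frac{1+\gamma}{\kappa\gamma^3}\,w_{j_l}.\tag{4.4}$$

Choice (d) is possible. Indeed, $W\ge Mw_{j_l}/2$, so the right-hand side of (4.4) equals

$$\frac{(1+\gamma)M}{10}\,w_{j_l}\le\frac M8\,w_{j_l}\le\frac W4.$$

After the last round, we choose a unit vector $e_n$ orthogonal to $\hat x$, to $e_0,\dots,e_{n-1}$, and to all announced vectors $g$.

It remains to show that the answers in round $l$ do not depend on the choices made after that round. Fix any later choices that obey these rules. Let $B$ be the operator inverted in (4.1) in round $l$, and put $V:=\operatorname{span}\{e_0,\dots,e_l\}$.

*The subspace $V$ is invariant under $B$.* We have

$$\langle Bx,x\rangle=w_0\|x\|^2+w_Mu_0(x)^2+\sum_{i=0}^{n-1}\pi_i\Big(\gamma\,a_i(x)^2\sum_{j\in J_{i+1}}w_j+\frac{w_{j_i}}\kappa\,b_i(x)^2\Big).\tag{4.5}$$

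The $i$-th summand involves only $u_i$ and $u_{i+1}$. Hence the only term that can couple $V$ with $V^\perp$ is the product $u_lu_{l+1}$. Its coefficient is

$$2\pi_l\Big(\gamma\beta_l(1-\beta_l)W-\frac{1+\gamma}{\kappa\gamma^2}\,w_{j_l}\Big),$$

which vanishes by (4.4). Thus $BV=V$. The summands in (4.5) with $i>l$ vanish on $V$, so $B|_V$ is determined by the choices made up to round $l$.

*The answers are already determined.* Consider a tuple $(g,z_1,\dots,z_M)$ of round $l$. By (b), each $z_j$ is orthogonal to $p_i$ for all $i\ge l$. Hence, for $j\in J_l$,

$$q_j(z_j)=\|z_j\|^2-1,\qquad\nabla q_j(z_j)=2z_j,\qquad\langle T_j^*z_j,\cdot\rangle=\sum_{i<l}\sqrt{\gamma\pi_i}\,\langle z_j,p_i\rangle\,a_i.$$

For the other indices $j$, both $T_j$ and $q_j$ are already fixed. In all cases, $T_j^*z_j$ belongs to $V$ and does not depend on later choices.

By (a) and the choice of $e_n$, the vector $g':=g-P_Vg$ is orthogonal to $e_0,\dots,e_n$. Thus $T_jg'=0$ for all $j$, and (4.1) becomes

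$$x=\frac{g'}{w_0}+(B|_V)^{-1}\Big(P_Vg+\sum_jT_j^*z_j\Big).$$

This vector is already determined, and $u_i(x)=0$ for $i>l$. It follows that

$$T_jx=\sum_{i\le l}\sqrt{\gamma\pi_i}\,a_i(x)\,p_i,\qquad j\in J_{l+1},$$

while all other operators $T_j$ are already fixed.

We can therefore answer each round before making any later choice, and all answers are exact for the final problem. Since the method is deterministic, it returns $\hat x$ on that problem. As $\hat x\perp e_n$, Lemma 4.1 gives $F(\hat x)\ge e^{-4\gamma n}$. The assertion follows from $4\cdot10^{1/3}<9$. □

**Corollary 4.1.** *Let $M\ge640$, $1\le\kappa\le\sqrt{M/8}$, and $0<\varepsilon\le1/2$, and suppose that $(\kappa M)^{1/3}\ln(1/\varepsilon)\le2M$. Let $R$ be the least positive number of rounds in which some deterministic method guarantees $F(\hat x)\le\varepsilon$ on $\mathcal P(M,\kappa)$. Then*

$$\frac19(\kappa M)^{1/3}\ln\frac1\varepsilon\ \le\ R\ \le\ 3\Big\lceil12\big(\kappa(M+1)\big)^{1/3}\ln\frac{28}\varepsilon\Big\rceil.$$

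*Thus $R=\Theta\big((\kappa M)^{1/3}\ln(1/\varepsilon)\big)$ in this range, and Algorithm 1 attains this order.*

*Proof.* For the upper bound, apply Theorem 3.1 with $m=M+1$, $x_0=0$, and $\Delta=7$. The condition $8\kappa^2\le M$ gives $24\kappa\le12(\kappa m)^{1/3}$, and each iteration takes three rounds.

If $1\le n<\frac19(\kappa M)^{1/3}\ln(1/\varepsilon)$, then $n<2M/9<M/4$. By Theorem 4.1, every deterministic $n$-round method has $F(\hat x)>\varepsilon$ on some problem in the class. □

**Remark 4.1.** The lower bound does not cover randomized methods or general operator-valued weights in (4.1). The upper bound uses Lipschitz gradients, which the convergence theorem of [19] does not assume.
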